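# The Limits of Predicting Lock-In: Q-Learning Firms Can Collude with Uncomputable Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chica, Guo and Lerman (2025) give sufficient conditions for $Q$-learning firms to lock in a supracompetitive price, and lower bounds on the probability that they do. We show that these results cannot be completed to a test for eventual lock-in, or to upper and lower bounds that converge to its probability. The counterexample is the homogeneous-good Bertrand market with at least four firms, or three if the highest prices attract no demand. Firms have one-period memory, exact arithmetic, and any rational constant learning rate and discount factor in $(0,1)$. On every sufficiently fine price grid, it is undecidable whether given $Q$-tables lead to the monopoly price forever or to near-zero profits forever. If firms start from the zero table and explore at an exponentially decaying rate, the probability that they eventually lock in the monopoly price is an uncomputable number. It can be approached algorithmically from below, but not from above.

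## 1 Introduction

Simulation studies of algorithmic pricing, following Calvano et al. (2020), let $Q$-learning firms interact until their behavior appears to settle and then record the prices. Chica, Guo and Lerman (2025), henceforth CGL, provide a theory for this exercise. Their Theorem 1 shows that inequalities on the $Q$-tables at the end of experimentation make a collusive price absorbing. Their Proposition 4 and Theorem 2 bound the probability of absorption from below, starting from a random table and from the zero table, respectively. CGL describe these bounds as crude and leave the distribution of long-run outcomes open. Three questions arise:

1. Firms keep updating after they stop experimenting, so they may lock in later. Do the inequalities of CGL detect every such lock-in?
2. Can one tell from the current tables whether lock-in will occur?
3. Can the lower bounds be sharpened and matched by upper bounds?

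We answer these questions for homogeneous-good Bertrand competition. We assume at least four firms (three if demand vanishes at high prices), rational parameters, a constant learning rate and a sufficiently fine price grid. As in CGL, firms remember one period and $Q$-values are exact numbers.

The answer to the first question is yes. Almost surely, firms that eventually lock in satisfy the inequalities at some finite date. The lower bounds of CGL can therefore be improved to a computable sequence that converges to the probability of eventual lock-in.

The answer to the second question is no. In one fixed market, greedy $Q$-learning runs any program that is written into the tables. Industry profit stays near zero while the program runs, and the firms move permanently to the monopoly price if it halts.

Matching upper bounds do not exist either. Experimentation can write every program into an initially zero table, so the probability of eventual lock-in encodes the halting problem. A concrete case has four firms, demand $1-p$, learning rate $0.15$, discount factor $0.95$, a zero initial table and exploration rate $e^{-t/250000}$. On every sufficiently fine grid, no algorithm computes this probability to arbitrary accuracy.

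### Related Literature

The model and the absorption inequalities are those of CGL. Bertrand et al. (2025) prove that self-play $Q$-learners with suitable initial values learn to cooperate in the prisoner's dilemma, and Askenazi-Golan et al. (2024) relate the outcomes of learning to the folk theorem. Liu, Xu and Zhao (2026) study finite-precision $Q$-learning with memory in the prisoner's dilemma, where the learning process has finitely many states. These papers establish that certain outcomes occur. We are not aware of an earlier result showing that the outcome of $Q$-learning in a pricing game, or its probability, cannot be computed.

The closest impossibility result is due to Andrade, Frongillo and Piliouras (2022). They prove that continuous-time replicator dynamics are Turing complete in a matrix game built for that purpose. For discrete-time multiplicative weights they simulate only computations of bounded length. Our learning rule is in discrete time, our game is a standard market, and each computation is carried out by an open set of tables. We also obtain uncomputability from a single uninformative initial condition.

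Several ideas are classical. We reduce from the two-counter machines of Minsky (1967). Koiran, Cosnard and Garzon (1994) showed that suitably designed piecewise affine maps simulate Turing machines. The $Q$-learning update is piecewise affine, but here we cannot design it. Uncomputable halting probabilities go back to Chaitin (1975). One state in our construction uses its exits in cyclic order, as in the walks of Priezzhev et al. (1996).

### Structure of the Rest of the Paper

Section 2 presents the model. Section 3 treats prediction from given tables, and Section 4 treats the probability of lock-in. Section 5 explains the construction. Section 6 discusses policy, Section 7 concludes, and Appendix A contains all proofs.

## 2 A Model of Bertrand Competition with Q-Learning

**Actions:** There are $n$ firms with zero cost. Each charges a price in $\mathcal A=\{0,1/m,\dots,1\}$. The profile at time $t$ is $\mathbf p_t\in\mathcal A^n$.

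**Profit functions:** Demand is $D:[0,1]\to[0,1]$ and revenue is $R(p)=pD(p)$. The firms with the lowest price $p$ share $R(p)$ equally, and the others earn zero. Firm $i$'s profit is denoted by $\pi^i(\mathbf p)$. The competitive profile is $\mathbf p^*=(0,\dots,0)$. The monopoly profile is $\mathbf p^C=(p^C,\dots,p^C)$, where $p^C$ is a fixed maximizer of $R$ on $\mathcal A$.

**Learning:** The state at time $t\ge1$ is $\mathbf p_{t-1}$, and $\mathbf p_0=\mathbf p^*$. Firm $i$ holds a table $Q^i_t:\mathcal A^n\times\mathcal A\to\mathbb R$, with one *row* for each state. In each period it changes one entry:

$$Q^i_{t+1}(\mathbf p_{t-1},p^i_t)=(1-\alpha)Q^i_t(\mathbf p_{t-1},p^i_t)+\alpha\Big[\pi^i(\mathbf p_t)+\delta\max_{p}Q^i_t(\mathbf p_t,p)\Big].\tag{1}$$

A *greedy* firm picks a maximizer of its current row, breaking ties uniformly. The tables have $N=n(m+1)^{n+1}$ entries in total.

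**Assumption 1.**

- (i) $D$ is continuous, takes rational values at rational prices, and satisfies $D(0)>0$.
- (ii) Either $n\ge4$, or $n=3$ and $D$ vanishes on $[b,1]$ for some $b<1$.
- (iii) $\alpha,\delta\in(0,1)$ are rational.

We also fix a rational $\eta\in(0,1/2)$, which may be arbitrarily small.

**Experimentation:** We consider three designs, corresponding to Appendix B, Proposition 4 and Theorem 2 of CGL. Firms randomize independently.

- *Design I.* $Q_1\equiv0$. At time $t$ each firm experiments with a uniformly drawn price with probability $\varepsilon_t\in(0,1)$, and is otherwise greedy. The sequence $(\varepsilon_t)$ is computable and has a finite, computable sum. An example is $\varepsilon_t=e^{-ct}$ with rational $c>0$.
- *Design II.* The entries of $Q_1$ are independent and uniform on $[-\eta,\eta]$. Before a deadline $T\ge3$, firm $i$ charges $p$ with probability proportional to $\exp(Q^i_t(\mathbf p_{t-1},p)/\beta)$, where $\beta>0$ is rational. From $T$ on, firms are greedy.
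- *Design III.* As in Design II, but with $Q_1\equiv0$.

Adding $\eta$ to all entries and $(1-\delta)\eta$ to all profits leaves play unchanged. Design II is thus CGL's initialization on $[0,2\eta]$ in a market where each firm also has a small fixed income.

**Additional notation:** The event of *eventual lock-in* is

$$L=\{\mathbf p_t=\mathbf p^C\text{ for all sufficiently large }t\}.$$

A real number is *computable* if an algorithm approximates it to any requested accuracy. A sequence is computable if a single algorithm does so for all its terms. The *halting problem* asks whether a given Turing machine $\mathcal M$ halts on the empty input, and is undecidable.

## 3 Predicting Collusion Stability under Q-Learning

Let $C_t$ be the event that $\mathbf p_{t-1}=\mathbf p^C$, no firm experiments at time $t$ or later, and

$$Q^i_t(\mathbf p^C,p^C)>Q^i_t(\mathbf p^C,p),\qquad \pi^i(\mathbf p^C)\ge(1-\delta)Q^i_t(\mathbf p^C,p)\qquad\text{for all }i\text{ and }p\ne p^C.\tag{2}$$

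These are the conditions of CGL's Theorem 1 at the collusive state. In Designs II and III we only consider $t\ge T$.

**Proposition 1 (The absorption conditions are complete).** *Under Assumption 1, in each design the events $C_t$ increase, and their union equals $L$ up to a null set. Hence $\mathbb P(C_t)\uparrow\mathbb P(L)$.*

Proposition 1 answers question 1: lock-in can be certified once it has happened. Our first main result shows that it cannot be foreseen.

**Theorem 1 (Eventual lock-in is undecidable).** *Under Assumption 1 there is $m_0=m_0(n,D,\alpha,\delta,\eta)$ such that the following holds for every $m\ge m_0$. There is an algorithm that, given a Turing machine $\mathcal M$, outputs a nonempty open box $B_{\mathcal M}\subset(-\eta,\eta)^N$ with rational endpoints. Greedy play from any $Q_1\in B_{\mathcal M}$ meets no ties and follows a price path that depends only on $\mathcal M$. Moreover:*

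- *(a) if $\mathcal M$ halts, then $\mathbf p_t=\mathbf p^C$ for all sufficiently large $t$;*
- *(b) if $\mathcal M$ does not halt, then $\mathbf p^C$ is never played and industry profit is below $\eta$ in every period.*

The market, the grid and the learning parameters do not depend on $\mathcal M$. Consequently, no condition on rational tables that can be checked in finite time is both necessary and sufficient for eventual lock-in. Since $\eta$ can be small relative to the monopoly profit, even a rough forecast of long-run profit from arbitrary tables is impossible.

## 4 The Probability of Collusion Emergence under Q-Learning

Theorem 1 would say little about emergence if such tables could only be written by hand. The next result shows that learning can produce them.

**Proposition 2 (Programs are reachable from the zero table).** *Let Assumption 1 hold and $m\ge m_0$. There is an algorithm that, given $\mathcal M$, outputs a finite price history with the following property. If firms start from $Q_1\equiv0$, play this history and are greedy afterwards, then the subsequent play satisfies (a) and (b) of Theorem 1.*

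The learning rate equals $\alpha$ throughout the history. Every finite history has positive probability under experimentation, which leads to our second main result.

**Theorem 2 (The probability of lock-in is uncomputable).** *Let Assumption 1 hold and $m\ge m_0$.*

- *(a) In each design, the sequence of lower bounds $\mathbb P(C_t)$ is computable.*
- *(b) In Designs I and II, $\mathbb P(L)$ is not computable. More precisely, arbitrarily accurate approximations of $\mathbb P(L)$ allow one to decide the halting problem, and conversely.*
- *(c) In Design III, no algorithm takes a deadline $T$ and an accuracy as input and returns $\mathbb P(L)$ to that accuracy.*

Part (b) concerns a single number attached to a single experiment. In particular, that number is transcendental.

**Corollary 1 (No matching upper bounds).** *In the setting of Theorem 2(b), any algorithm that lists valid rational upper bounds on $\mathbb P(L)$ produces a list whose infimum is strictly above $\mathbb P(L)$. Moreover, no computable function $t(k)$ satisfies $\mathbb P(L)-\mathbb P(C_{t(k)})\le1/k$ for all $k\ge1$.*

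CGL bound the probability that $\mathbf p^C$ is played from the deadline onward. That event is contained in $L$ and is determined by the first $T$ periods up to a null set, so their bounds can be sharpened by enumerating histories. The obstacle to determining $\mathbb P(L)$ is the learning that takes place after experimentation ends.

## 5 Price Paths Supporting the Computation

The difficulty is that (1) forgets: along a fixed price cycle, the values in use converge geometrically to limits that do not depend on the past. We therefore store information in the values of prices that are *not* in use. Three firms carry out the computation.

**Counters.** Play repeats a five-period loop through a state $H$. A firm that earns nothing on the loop sees the value of its price at $H$ decay by a factor of about $\lambda<1$ per lap. It switches when this value falls below that of its second-best price. We give each firm $r$ relevant prices at $H$, and the $r-1$ waiting prices have values near $\lambda^{(d+1)/r},\dots,\lambda^{(d+r-1)/r}$. The integer $d$ is the firm's counter, and a switch increases it by one.

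**Instructions.** The prices charged at $H$ reveal the three counters modulo $r$ and select the next loop. That loop determines which firms earn nothing. If two firms earn nothing and their counters differ by at least $r$, the one with the smaller counter switches first. The market can therefore compare unbounded integers.

**Error correction.** Between switches, each firm spends a long time on a loop where it makes a small sale. This restores the value of its current price to a level fixed by the sale price. We choose that price so that the next decay ends near $\lambda^{(d+r)/r}$, at the back of the queue. Each stored value is thus recreated from a profit, and errors do not accumulate.

## 6 Policy Implications

CGL point out that their conditions can in principle be audited, and Eschenbaum and Meylahn (2026) propose audits based on learned strategies. Proposition 1 supports the use of (2) to recognize lock-in that has occurred. Theorem 1 limits audits that look ahead. In our market, an audit that always terminates and never clears tables that will lock in must also fail to clear some tables whose profits stay near zero forever. This is so even with full access to every firm's table and code.

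Corollary 1 has a similar consequence for simulations. Longer runs recover the probability of lock-in in the limit, but no computable rule says how long they must be for each desired accuracy.

## 7 Conclusion

For Bertrand markets that satisfy Assumption 1 and have sufficiently fine grids, we have shown the following.

1. The absorption inequalities of CGL almost surely detect eventual lock-in, and they yield computable lower bounds converging to its probability.
2. Whether given tables will lock in is undecidable.
3. The probability of eventual lock-in is uncomputable, both from the zero table with summable exploration and from a random table with a fixed deadline.

These results have limitations. The grid is extremely fine, and the events that encode programs have extremely small probability, so coarse estimates of $\mathbb P(L)$ are not ruled out. The proof needs unbounded precision and uses the exact zero profits of homogeneous-good competition. It does not cover duopoly or logit demand, which remain open.

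## Appendix A: Proofs

Throughout, $\rho=1-\alpha(1-\delta)\in(0,1)$ and $K=1/(1-\delta)$. Profits lie in $[0,1]$, so (1) preserves the property that all entries are at most $K$.

### A.1 Proof of Proposition 1

Fix $i$, and write $u_t=Q^i_t(\mathbf p^C,p^C)$ and $u^*=\pi^i(\mathbf p^C)/(1-\delta)$. Let $\bar u$ be the largest other entry of this row. While greedy firms repeat $\mathbf p^C$, the value $\bar u$ is constant and

$$u_{t+1}=\rho u_t+(1-\rho)u^*.$$

Condition (2) says that $u_t>\bar u$ and $u^*\ge\bar u$, which imply $u_{t+1}>\bar u$. Thus $C_t\subset C_{t+1}$ and $C_t\subset L$. This is CGL's argument.

Conversely, experimentation ends almost surely, by the Borel–Cantelli lemma in Design I. On $L$ we then have $u_t\ge\bar u$ for all large $t$, so $u^*\ge\bar u$. The sequence $u_t$ is eventually strictly monotone or constant. Hence either $u_t>\bar u$ for all large $t$, or $u_t=\bar u$ for all large $t$. In the second case the firm breaks infinitely many consecutive ties in favor of $p^C$, which has probability zero. ∎

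### A.2 A Universal Rule for Three Increasing Counters

A *rule* consists of an integer $r$ and a set $S(a)\subset\{1,2,3\}$ for each $a\in\{0,\dots,r-1\}^3$. For $d\in\mathbb N^3$, write $S(d)=S(d\bmod r)$.

A *run* $d^0,d^1,\dots$ stops at $d$ if $S(d)=\emptyset$. Otherwise it adds one to the smallest $d_i$ with $i\in S(d)$. The run is *regular* if the following two conditions hold at every step:

- the increased coordinate was smaller by at least $r$ than every other coordinate in $S(d)$;
- the sets $S$ before and after the step are disjoint.

**Lemma 1.** *There is a rule, and an algorithm that maps a machine $\mathcal M$ and an integer $d_*\ge0$ to a point $d^0$ with all coordinates at least $d_*$, such that:*

- *(i) the run from $d^0$ is regular, and it stops if and only if $\mathcal M$ halts;*
- *(ii) $S(d^0)=\{3\}$, each singleton occurs as a value of $S$, and each coordinate increases more than $r$ times during the run;*
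- *(iii) for each $i$ and each residue $l$, there is $a$ with $a_i=l$ and $S(a)=\{1,2,3\}$.*

*Proof.* We use the following theorem (Minsky, 1967, Chapter 14). There is a fixed program on two nonnegative integer registers, with increments, decrements and zero tests, and a computable map from machines $\mathcal M$ to initial register values, such that the program halts if and only if $\mathcal M$ does.

Represent a register value $v$ by $c=50(2v-1)$. Replace each increment or decrement by $100$ unit steps, and put eight idle instructions at the start. Each instruction now halts, tests the sign of one register, or changes at most one register by $\pm1$. A register is tested only when $|c|\ge50$. Number the instructions $\sigma=0,\dots,q/2-1$, where $q\ge4$ is even, and put $r=147q$.

*Step 1 (rounds).* The rule proceeds in rounds of seven steps, with successive sets

$$\{3\},\ X,\ \{3\},\ \{1\},\ Y,\ \{1\},\ \{2\},\qquad X\subset\{1,2\},\quad Y\subset\{2,3\}.$$

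Consecutive sets are disjoint. At the start of a round we write

$$d=(2\nu+x,\ 3\nu-x-y,\ 2\nu+y).$$

Each round increases $\nu$ by one. It increases $x$ by one if coordinate 1 moves at $X$, and $y$ by one if coordinate 3 moves at $Y$. To *advance $x$* is to take $X=\{1\}$, and to *advance $y$* is to take $Y=\{3\}$. In all cases not specified below, $X=Y=\{2\}$.

The sum $d_1+d_2+d_3$ equals $7\nu$ plus the number of steps already taken in the round. Its residue modulo $r$ therefore determines the position in the round and $\nu\bmod21q$. The residues of $d_1$ and $d_3$ then determine the current $x$ and $y$ modulo $q$. So any choice of $X$ and $Y$ as functions of $(\nu\bmod21q,\ x\bmod q,\ y\bmod q)$ defines a rule.

*Step 2 (configurations).* The start of a round *represents* the configuration $(\sigma,c_1,c_2)$ if $21q$ divides $\nu$ and

$$x=\nu/3+q(2c_1-c_2)+2\sigma,\qquad y=\nu/3+q(2c_2-c_1)+2\sigma.\tag{3}$$

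In that case $x\equiv y\equiv2\sigma\pmod q$, and

$$d_1-d_2=3qc_1+6\sigma,\qquad d_3-d_2=3qc_2+6\sigma.$$

Let $d^0$ represent the initial configuration, with $\nu$ large enough that all coordinates are at least $d_*$.

*Step 3 (one instruction in $21q$ rounds).* In the first round, read $\sigma$ from $y\bmod q$. Take $X=\emptyset$ if $\sigma$ halts, $X=\{1,2\}$ if it tests $c_1$, and $Y=\{2,3\}$ if it tests $c_2$.

At a test, the compared coordinates differ by $3qc_1+6\sigma$ or by $3qc_2+6\sigma+1$. Since $6\sigma+1<3q$, this difference has the sign of the tested register and absolute value at least $147q=r$. Thus the step is regular, and $x$ or $y$, respectively, increases exactly when the register is negative. Let $o=1$ if such an increase occurs, and $o=0$ otherwise.

In the second round, advance $x$ if $y$ is odd, and advance $y$ if $x$ is odd and $y$ is even. Both have now increased by $o$, and both are congruent modulo $q$ to $z=2\sigma+o<q$.

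The value $z$ determines the next instruction $\sigma'$ and the register changes $\Delta_1,\Delta_2$. It also determines $\chi\in\{0,1\}$ such that $0\le2\sigma'-z+\chi q<q$. Continue with four blocks of rounds.

1. For $9q$ rounds, read $z$ from $y$. Advance $x$ in the first $q(7-\chi+2\Delta_1-\Delta_2)$ of them.
2. For $9q$ rounds, read $z$ from $x$. Advance $y$ in the first $q(7-\chi+2\Delta_2-\Delta_1)$ of them.
3. For $q$ rounds, read $z$ from $y$. Advance $x$ unless $x\equiv2\sigma'\pmod q$.
4. For $q$ rounds, advance $y$ unless $y\equiv x\pmod q$.

The numbers of advances in blocks 1 and 2 are multiples of $q$ between $4q$ and $9q$. So they fit in their blocks, and $z$ can be read as stated. The remaining $q-2$ rounds advance neither variable.

In total $x$ increases by $7q+q(2\Delta_1-\Delta_2)+2\sigma'-2\sigma$, and $y$ by the symmetric amount. By (3), the next configuration is represented. This proves (i). Every round increases each coordinate, and the idle instructions take $168q>r$ rounds, which gives (ii).

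*Step 4 (unused residues).* In these runs, $d_1+d_2+d_3\equiv0\pmod r$ only when a configuration is represented, and then $d_1\equiv d_3\pmod q$. We may therefore redefine $S(a)=\{1,2,3\}$ whenever $a_1+a_2+a_3\equiv0\pmod r$ and $a_1\not\equiv a_3\pmod q$. Any prescribed value of one coordinate extends to integers with sum zero and $a_1-a_3\in\{1,2\}$. Reducing modulo $r$ gives (iii). ∎

From now on we fix this rule.

### A.3 Constants and Price Loops

**The decay rate.** Let $G$ be the matrix of the map $w\mapsto w'$ on $\mathbb R^5$ given by

$$w'_j=(1-\alpha)w_j+\alpha\delta w_{j+1}\quad(0\le j\le3),\qquad w'_4=(1-\alpha)w_4+\alpha\delta w'_0.$$

It is nonnegative and irreducible, has a positive diagonal, and has row sums at most $\rho$. By the Perron–Frobenius theorem, its spectral radius $\lambda$ lies in $(0,1)$, and $\lambda^{-k}G^k$ converges to a positive matrix. Let $\gamma$ be the $(0,0)$ entry of the limit.

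For integers $e$, define

$$J(e)=\big(\lambda^{(e+1/3)/r},\ \lambda^{(e-1/3)/r}\big).$$

These intervals are disjoint and move toward zero as $e$ grows. For $0\le l<r$, put $v_l=\lambda^{E+l/r}/\gamma$, where the positive integer $E$ is large enough that $v_0<\delta^3\max_{[0,\eta]}R$. In particular $v_l<\eta$.

The convergence of $\lambda^{-k}(G^kw)_0$ is uniform on bounded sets. Its limit is linear in $w$ and equals $\lambda^{E+l/r}$ at $w=(v_l,0,0,0,0)$. Hence there are $k_0$ and $\zeta\in(0,v_{r-1}/2)$ with the following property. If $|w_0-v_l|<\zeta$ and $0\le w_1,\dots,w_4<\zeta$, then

$$(G^kw)_0\in J\big(l+r(E+k)\big)\ \text{ for }k\ge k_0,\qquad (G^kw)_0>(1-\alpha)^{k_0}\zeta\ \text{ for }k<k_0.\tag{4}$$

The second inequality holds because $(G^kw)_0\ge(1-\alpha)^kw_0$ and $w_0>\zeta$.

**The grid.** Fix $b\in(1/2,1)$, chosen so that $D=0$ on $[b,1]$ if $n=3$. Take $m_0$ large enough that every $m\ge m_0$ has three properties.

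- $1/m<\eta$ and $R(1/m)>0$.
- The interval $(b,1)$ contains at least $r^3$ grid prices.
- For $i\in\{1,2,3\}$ and $0\le l<r$, there is a grid price $f_{i,l}\in(0,\eta)$ with

$$\Big|\frac{\delta^iR(f_{i,l})}{1-\delta^5}-v_l\Big|<\frac\zeta2.\tag{5}$$

The last property follows from the choice of $E$, the intermediate value theorem and the continuity of $R$.

Fix $m\ge m_0$ and let $R_0=\min_{i,l}R(f_{i,l})\in(0,\eta)$. Choose $k_1\ge k_0$ large enough that, with $d_*=r(E+k_1)$,

$$\rho^{k_1}K<\zeta/2,\qquad \sup J(d_*)<\min\big\{(1-\alpha)^{k_0}\zeta,\ (\alpha\delta)^4R_0\big\}.\tag{6}$$

None of these constants depends on $\mathcal M$.

**The loops.** In $(b,1)$, choose $r$ distinct grid prices $g_0,\dots,g_{r-1}$. Also choose grid prices $\ell(a)\in(b,1)$ that are distinct for distinct residue triples $a$. Define

$$H=(1,1,1,\tfrac1m,\dots,\tfrac1m),\qquad P_1(a)=(g_{a_1},g_{a_2},g_{a_3},0,\dots,0).$$

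If $S(a)\ne\emptyset$, define $P_{i+1}(a)$ for $i=1,2,3$ as follows. Firm $i$ charges $0$ if $i\in S(a)$ and $f_{i,a_i}$ otherwise, and every other firm charges $\ell(a)$.

These profiles are distinct from one another and from $\mathbf p^*$. They also differ from $\mathbf p^C$, since each is asymmetric or has zero demand. Each has industry profit below $\eta$.

For $S(a)\neq\emptyset$, put $P_0(a)=P_5(a)=H$. A *lap of loop $a$* starts at state $H$ and plays $P_1(a),\dots,P_5(a)$. During a lap:

- a firm $i\in S(a)$ earns nothing;
- a firm $i\in\{1,2,3\}\setminus S(a)$ earns $R(f_{i,a_i})$ in the move from $P_i(a)$ to $P_{i+1}(a)$, and nothing else;
- a firm $i\ge4$ earns a positive amount in the move to $H$.

For a given firm and loop, let $w_j$, $0\le j\le4$, be its entry in row $P_j(a)$ at the price it charges in $P_{j+1}(a)$. Call these entries *active*. Also call the entry at $p^C$ active in row $\mathbf p^C$ and in each row $P_1(a)$ with $S(a)=\emptyset$. Rows with active entries are *working rows*.

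Each firm has exactly one active entry per working row, except that firms $1,2,3$ have $r$ in row $H$. For these firms, write $h^i(e)=Q^i(H,g_{e\bmod r})$.

### A.4 One Step of the Rule

The tables are *prepared for $d$* if the following conditions hold.

- **(P1)** In working rows, active entries lie in $(0,K]$ and all other entries are at most $0$.
- **(P2)** On every loop $a$, each firm $i\in S(a)$ has $w_1,\dots,w_4<\zeta$. Each firm $i\in\{1,2,3\}\setminus S(a)$ has $w_j\ge(\alpha\delta)^{4-j}R_0$ for $1\le j\le i$.
- **(P3)** $|h^i(d_i)-v_{d_i\bmod r}|<\zeta$ for $i\in S(d)$.
- **(P4)** $h^i(e)<\sup J(e)$ for $i\le3$ and $d_i<e<d_i+r$.

The *window* of firm $i\le3$ is $\{d_i,\dots,d_i+r-1\}$. An index $e$ in the window is *set* if $h^i(e)>\inf J(e)$. Prepared tables *encode* $d$ if every index in all three windows is set.

Let $d$ be a point of a regular run, with $S(d)\ne\emptyset$ and all coordinates at least $d_*$. Let $d'$ be the next point and $i^*$ the coordinate that increases. The *phase at $d$* consists of

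$$\kappa=\lfloor d_{i^*}/r\rfloor-E+1\ \ge\ k_1+1$$

laps of loop $a=d\bmod r$.

**Lemma 2.** *Suppose the state is $H$, the tables are prepared for $d$, and the firms play the phase at $d$, whether or not it is greedy. Then:*

- *(i) the resulting tables are prepared for $d'$;*
- *(ii) the new index $d_{i^*}+r$ of firm $i^*$ is set, and set indices that remain in a window remain set;*
- *(iii) if the initial tables encode $d$, every price in the phase is the unique greedy choice.*

*Proof.* Only active entries are updated, and their targets are positive, so (P1) holds throughout. In each working row with one active entry, that entry is therefore the unique maximum. It remains to follow firms $1,2,3$ on loop $a$. For such a firm $w_0=h^i(d_i)$, and by (P1) and (P4) its other entries in row $H$ are below $\inf J(d_i)$.

*Case 1: $i\notin S(a)$.* An update makes $w_i\ge\alpha R_0\ge(\alpha\delta)^{4-i}R_0$. For $j<i$, an update makes $w_j\ge\alpha\delta w_{j+1}$. Hence the lower bounds in (P2) persist. Moreover, from the first update on, (6) gives

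$$w_0\ge(\alpha\delta)^4R_0>\sup J(d_i).$$

So $w_0$ is the maximum of row $H$ whenever that row is read. Each lap therefore acts on $w$ by the same affine map, whose linear part is $G$.

The fixed point of this map is the vector of discounted profits along the loop. It lies in $[0,K]^5$, and its coordinate $0$ is $\delta^iR(f_{i,a_i})/(1-\delta^5)$. After at least $k_1$ laps, $w$ is within $\rho^{k_1}K<\zeta/2$ of it. By (5), the phase ends with $|h^i(d_i)-v_{a_i}|<\zeta$. The index $d_i$ is then set.

*Case 2: $i\in S(a)$.* By (P2) and (P3), the initial vector $w$ satisfies the hypothesis of (4) with $l=a_i$. For $k\le\kappa-1$ we have

$$a_i+r(E+k)\le a_i+r\lfloor d_{i^*}/r\rfloor\le d_i.$$

Thus (4) and (6) give

$$(G^kw)_0>\inf J(d_i)\qquad(0\le k\le\kappa-1).\tag{7}$$

By induction, the vector after $k\le\kappa-1$ laps is $G^kw$, because (7) shows that the last update of lap $k$ reads $w_0$ as the maximum of row $H$. The first update of the final lap then gives $w_0$ the value $(G^\kappa w)_0$.

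If $i=i^*$, this value lies in $J(d_i+r)$ by (4). So the new index $d_i+r$ is set and satisfies (P4). If $i\ne i^*$, regularity gives $\lfloor d_i/r\rfloor>\lfloor d_{i^*}/r\rfloor$. Then (7) also holds for $k=\kappa$, and $d_i$ is set.

Before the final lap, all five loop entries are at most $\rho^{k_1}K<\zeta$. The other entries of row $H$ are below $\zeta$ by (6). The firm earns nothing in that lap, so its loop entries remain below $\zeta$, as (P2) requires.

No other entries change. Regularity gives $S(d')\cap S(d)=\emptyset$, so Case 1 yields (P3) at $d'$. This proves (i) and (ii).

For (iii), the index $d_i$ is set at the start. The two cases show that $h^i(d_i)>\inf J(d_i)$ at the start of each later lap as well. Hence $g_{a_i}$ is the unique greedy price at each of the $\kappa$ choices made at $H$. ∎

### A.5 Proof of Theorem 1

Given $\mathcal M$, take $d^0$ from Lemma 1. Suppose that the state is $H$ and the tables encode some point of the run from $d^0$. By Lemma 2, greedy firms play the successive phases of the run without ties, and the tables encode its successive points.

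If the run never stops, only loop profiles are played, which gives (b). If it stops at $d$, then $d_i$ is set for each $i\le3$, so (P1) and (P4) force the profile $P_1(d\bmod r)$. By (P1), the firms then play $\mathbf p^C$. In row $\mathbf p^C$ the active entries stay positive and the others stay nonpositive, so $\mathbf p^C$ is played forever. This gives (a).

It remains to construct the box. Encoding $d^0$ restricts each entry separately to an interval. Each such interval has an interior that meets $(-\eta,\eta)$, because $v_l<\eta$, $R_0<\eta$ and $\sup J(d_*)<\zeta<v_l-\zeta$. In row $\mathbf p^*$, require each firm's entry at its price in $H$ to be positive and its other entries to be negative. The first move then goes to $H$ and changes only row $\mathbf p^*$, which is not a working row.

For each entry, choose a rational open subinterval of $(-\eta,\eta)$ that meets these requirements. This can be done algorithmically, since $\lambda$ is algebraic and only finitely many other constants are involved. Let $B_{\mathcal M}$ be the product of these subintervals. ∎

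### A.6 Proof of Proposition 2

By Section A.5, it suffices to reach state $H$ with tables that encode a point of the run from $d^0$. All entries stay in $[0,K]$ along the following history.

*Step 1 (the exits).* For each $a$ with $S(a)=\emptyset$, play $P_1(a),\mathbf p^C,\mathbf p^C,\mathbf p^*$. The first and last of these moves earn nothing and lead to rows that are still zero, so they change no entry. The middle moves make the active entries of rows $P_1(a)$ and $\mathbf p^C$ positive. After doing this for all such $a$, play $H$.

The rest of the history consists of laps. Hence inactive entries of working rows remain zero.

*Step 2 (positivity).* Play five laps of every loop. In each lap, the effect of a profit moves back by one row. The inequalities in Case 1 of Lemma 2 therefore establish the lower bounds in (P2), and later laps preserve them. Every firm is paid on some loop by Lemma 1(ii), so every firm now has a positive entry in row $H$.

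Play five more laps of every loop. These make $w_4,w_3,\dots,w_0$ positive in turn, so (P1) holds from now on.

*Step 3 (small entries).* Choose a rational $\xi$ with $0<\xi<\inf J(\max_id^0_i+r)$. Then $\xi<\min\{\zeta,(\alpha\delta)^4R_0\}$ by (6). Choose $k_2\ge k_1$ with $\rho^{k_2}K<\xi$.

A *sweep* is one lap of every loop with $S(a)=\{1,2,3\}$. Fix $i\le3$, and let $\mu$ be the largest active entry of firm $i$ on these loops. By Lemma 1(iii), these entries include all its active entries in row $H$. A sweep updates each of them at least once, always with a target of at most $\delta\mu$. It therefore leaves their maximum at most $\rho\mu$. A *drain*, meaning $k_2$ sweeps, brings them all below $\xi$.

Now go through all loops $a$, taking $d^0\bmod r$ last. For each, play a drain followed by $k_2$ laps of loop $a$. For $i\in S(a)$, each of these laps replaces the maximum $\mu'$ of its five loop entries by at most $\rho\max\{\mu',\xi\}$. These entries therefore end below $\xi$. The entries $w_1,\dots,w_4$ are not touched again in this step unless $S(a)=\{1,2,3\}$, in which case the last drain leaves them below $\xi$. Thus (P2) holds.

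The last loop has $S=\{3\}$. After it, all entries of firm 3 in row $H$ are below $\xi$. The same holds for firms $i=1,2$, except for $h^i(d_i^0)$. By the argument of Case 1 of Lemma 2, that entry is within $\zeta$ of $v_{d^0_i\bmod r}$. Since $d^1=d^0+(0,0,1)$ and $S(d^1)\subset\{1,2\}$, conditions (P3) and (P4) hold at $d^1$. The tables are prepared for $d^1$.

*Step 4 (setting the indices).* Play the phases at $d^1,d^2,\dots$ until each coordinate has increased at least $r$ more times. This is possible by Lemma 1(ii). By parts (i) and (ii) of Lemma 2, the tables stay prepared, and at the end every index in each window is set. The tables therefore encode the current point of the run.

Each step is finite and can be computed from $\mathcal M$. ∎

### A.7 Proofs of Theorem 2 and Corollary 1

*Step 1 (computable probabilities).* In Designs I and III, a finite history determines rational tables, so greedy choices and (2) can be checked exactly. The probability of each history is computable. In Design I, a history here also records who experimented at each date. The probability that nobody experiments from $t$ on is then $\prod_{s\ge t}(1-\varepsilon_s)^n$. This product is positive. It is computable because its tail from $s_0$ lies between $1-n\sum_{s\ge s_0}\varepsilon_s$ and $1$.

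In Design II, fix a finite history. Along it, the tables are piecewise affine functions of $Q_1$ with rational coefficients. We can compute a partition of the cube into finitely many rational polyhedra on which these functions are affine, and on which the greedy sets and the validity of (2) are constant. On each piece, the probability of the history given $Q_1$ is a rational constant times a product of softmax probabilities of affine functions. This function has a computable Lipschitz bound, so its integral is computable. The same holds if $Q_1$ is restricted to a rational box.

Summing over histories proves (a).

*Step 2 (test events).* For each $\mathcal M$, define an event $F_{\mathcal M}$ as follows.

- In Design I, the history of Proposition 2 is played and nobody experiments afterwards.
- In Design II, $Q_1\in B_{\mathcal M}$ and the first $T-1$ profiles follow the path of Theorem 1.
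- In Design III, take $T$ equal to one plus the length of the history of Proposition 2. The event is that this history is played.

In each case $\mathbb P(F_{\mathcal M})>0$. If $\mathcal M$ halts, then $F_{\mathcal M}\subset L$, and otherwise $F_{\mathcal M}\cap L=\emptyset$. By Step 1, we can compute $\mathbb P(F_{\mathcal M})$ from $\mathcal M$. We can also compute $\mathbb P(C_t\setminus F_{\mathcal M})$ for each $t$ beyond the prescribed history.

*Step 3 (the reduction).* Proposition 1 gives

$$\mathbb P(C_t\setminus F_{\mathcal M})\ \uparrow\ \begin{cases}\mathbb P(L)-\mathbb P(F_{\mathcal M})&\text{if }\mathcal M\text{ halts},\\ \mathbb P(L)&\text{otherwise.}\end{cases}$$

Consequently, $\mathcal M$ fails to halt if and only if, for some such $t$,

$$\mathbb P(C_t\setminus F_{\mathcal M})+\mathbb P(F_{\mathcal M})>\mathbb P(L).\tag{8}$$

Given arbitrarily accurate approximations of $\mathbb P(L)$, a true strict inequality (8) can be verified in finite time. Search over all $t$ and all accuracies for such a verification, while running $\mathcal M$ in parallel. Exactly one of the two procedures terminates, and this decides whether $\mathcal M$ halts.

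In Designs I and II, the number $\mathbb P(L)$ does not depend on $\mathcal M$. In Design III it depends on $\mathcal M$ only through $T$. This proves (c) and the first direction of (b).

Conversely, for rational $u$, the inequality $\mathbb P(L)>u$ holds exactly when a search for $t$ with $\mathbb P(C_t)>u$ terminates. Answers to the halting problem therefore determine $\mathbb P(L)$ by bisection. ∎

*Proof of Corollary 1.* Suppose that an algorithm lists upper bounds with infimum $\mathbb P(L)$. Running it together with the computable lower bounds $\mathbb P(C_t)$ would determine $\mathbb P(L)$ to any accuracy. A computable function $t(k)$ as in the statement would do the same. Both contradict Theorem 2(b). ∎
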